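# Inference-Aware Meta-Alignment with Logarithmic Dependence on $N$ via Tail Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference-aware meta-alignment trains one policy to perform well under best-of-$N$ selection for several rewards, subject to a KL penalty of strength $\beta$. Takakura et al. (2026) proved that non-linear GRPO solves this problem at a linear rate with condition number $O(N^2/\beta)$, up to an error floor $O(N^4/(\beta M))$ when $M$ responses are drawn per step. We show that averaging the reward distribution across steps lowers the condition number to $\kappa=O((1/\beta+D)\log N)$, where $D$ bounds the log density ratio of the optimal policy to the reference policy. With no assumption on this ratio, $\kappa=O(1+N/\beta)$. A second phase replaces $\kappa$ by $\sqrt\kappa$ in the asymptotic rate. The error floor falls to $O(N/M)$, and it disappears under decreasing averaging weights: $\tilde O(N/\epsilon)$ samples, drawn one per step, give accuracy $\epsilon$. We also prove that non-linear GRPO needs $\Omega(N)$ steps on instances that our method solves in $O(\log^3N)$ steps, and we give lower bounds for all methods that tilt and sample the reference policy.

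## 1. Introduction

Language models are often deployed with best-of-$N$ (BoN) sampling, and different users rank the $N$ candidates by different rewards. Takakura et al. (2026) introduced inference-aware meta-alignment (IAMA) to train a single policy for this situation. Their algorithm, non-linear GRPO, is mirror descent over probability measures. For a concave reward functional that is $L$-smooth relative to the KL divergence, their main result (Theorem 5.2) bounds the suboptimality after $T$ exact steps by

$$\frac{\beta\,\mathrm{KL}[\pi_*\mid\pi_0]}{(1+\beta/L)^T-1}.$$

Their Theorem 5.3 treats sampled updates and adds an error floor. They verify the hypotheses for BoN-type objectives. For BoN with rewards in $[0,1]$, they obtain $L=N(N-1)$ and a floor of $2L^2/(\beta M)$.

These guarantees deteriorate quickly as the inference budget grows, and general tools offer limited help. Under relative smoothness alone, deterministic first-order methods cannot beat the unregularized rate $L/T$ in high dimension (Aguirre and Ostrovskii, 2026). BoN is also $O(N^2)$-smooth in total variation, so standard acceleration (Tseng, 2008; Nesterov, 2013) applies, but its iteration count is still of order $N\beta^{-1/2}\log(1/\epsilon)$. This leads us to ask: *must the number of training iterations grow polynomially with the inference budget $N$?*

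It need not. Our method, *tail averaging*, computes the training reward from a running average of past reward distributions. Its analysis controls relative changes of the reward, which are much smaller than the smoothness constant suggests. For BoN with any number of rewards and $\beta\le1$, the guarantees compare as follows, where $\kappa=O(\min\{(1/\beta+D)\log N,\ N/\beta\})$.

| | Takakura et al. (2026) | This paper |
|---|---|---|
| Exact iterations | $O(N^2\beta^{-1}\log\frac1\epsilon)$ | $O(\kappa\log\frac N\epsilon)$, or $O(\kappa\log\frac N\beta+\sqrt\kappa\log\frac1\epsilon)$ |
| Floor from $M$ samples per step | $O(N^4/(\beta M))$ | $O(N/M)$; none with decreasing weights |
| Total samples | $\tilde O(N^6/(\beta^2\epsilon))$ | $\tilde O(N/\epsilon)$ |

The paper makes three contributions.

- **Exact updates.** We prove linear convergence with condition number $\kappa$, accelerate it, and extend it to smooth-minimum aggregation (Section 4.1).
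- **Inexact updates.** We keep the linear rate with a much smaller floor, and we remove the sampling floor for every $M\ge1$ (Section 4.2).
- **Lower bounds.** No constant step size gives non-linear GRPO our rate (Section 3.1). Among tilting methods, our iteration count is optimal up to logarithms when $D\ge1/\beta$ and $N$ is large. Our $\beta$-independent sample bound is also optimal up to a logarithm (Section 5).

Our results concern BoN-type objectives. They do not cover arbitrary relatively smooth functionals.

### 1.1 Other Related Work

**Inference-aware alignment.** Balashankar et al. (2025) reduce inference-aware win-rate maximization to KL-regularized training with a transformed reward. Walder and Karkhanis (2025) give unbiased BoN gradient estimators, which require $M\ge N$. Guevara et al. (2026) prove geometric convergence of a KL-proximal method for the related expected-hypervolume objective. Their analysis, like that of Takakura et al., rests on relative smoothness (see Aubin-Frankowski et al., 2022).

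**Optimization over probability measures.** Best-responding to a running average is a known scheme. It is called generalized conditional gradient (Bach, 2015) or entropic fictitious play (Chen et al., 2022; Nitanda et al., 2023), and its duality gap is a standard potential. We show that for BoN this potential contracts at a step size exponentially larger in $N$ than the usual smoothness condition allows.

**Width-independent algorithms.** The budget $N$ plays the role of the width of a covering problem. The idea of removing width through positivity and multiplicative steps comes from packing and covering solvers (Luby and Nisan, 1993; Allen-Zhu and Orecchia, 2015; Diakonikolas et al., 2018; Diakonikolas and Kornowski, 2026). Those guarantees are for finite programs and are polynomial in $1/\epsilon$. Our Lemma B.2 adapts the Jensen bound of generalized iterative scaling (Darroch and Ratcliff, 1972). Theorem 5.1(b) builds on sparsity arguments for linear optimization oracles (Jaggi, 2013; Klein and Young, 2015).

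## 2. Problem Settings

**Objective.** Let $r_1,\dots,r_m:\mathcal Y\to[0,1]$ be rewards, with weights $w_i\ge0$ summing to one. Rewards in $[0,r_{\max}]$ reduce to this case by rescaling. Let $\pi_{\rm ref}$ be the reference policy and let $\beta>0$. We maximize

$$\mathcal R[\pi]=\sum_iw_iR_i[\pi]-\beta\,\mathrm{KL}[\pi\mid\pi_{\rm ref}].$$

This objective separates over contexts, so we fix a context and suppress it.

A BoN-type procedure reweights a response at reward quantile $u$ by $f_i(u)$. Here $f_i\ge0$ is nondecreasing and $L_f$-Lipschitz, with $\int_0^1f_i\le1$. Put $\psi_i(u)=f_i(1-u)$ and $\omega_i(u)=\int_0^u\psi_i$. For continuous reward distributions, integration by parts gives

$$R_i[\pi]=\int_0^1\omega_i\big(\pi(r_i>s)\big)\,ds ,$$

which we take as the definition in general. BoN has $\psi(u)=N(1-u)^{N-1}$, and then $R_i$ is the expected maximum of $N$ rewards, even with ties. Best-of-Poisson (BoP) with mean $N$ has $\psi(u)=Ne^{-Nu}$.

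**Tails.** For $z=(i,s)$, let $A_z=\{y:r_i(y)>s\}$ and $p[\pi](z)=\pi(A_z)$. Let $\nu$ be the probability measure $\sum_iw_i\delta_i\otimes ds$. Unmarked integrals and the pairing $\langle\cdot,\cdot\rangle$ refer to $\nu$, and we drop the index $i$ from $\psi$ and $\omega$. Thus $\sum_iw_iR_i[\pi]=\int\omega(p[\pi])$.

**Coverage.** For $D\ge1$, let $\mathcal P_D=\{\pi:\pi\le e^D\pi_{\rm ref}\}$. Let $\pi_*$ maximize $\mathcal R$ over $\mathcal P_D$, and write

$$\mathcal R_*=\mathcal R[\pi_*],\qquad \operatorname{gap}[\pi]=\mathcal R_*-\mathcal R[\pi].$$

Once $D$ bounds the log density ratio of the unconstrained optimum, $\pi_*$ is that optimum. This holds if $\mathcal Y$ is finite and $D\ge\log(1/\min_y\pi_{\rm ref}(y))$, a condition that does not involve $N$. On any response space, it holds if $D\ge\max_i\psi_i(0)/\beta$ (Lemma B.1).

## 3. Proposed Method: Tail Averaging

A bounded slope function $v(z)$ defines the scalar reward

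$$g_v(y)=\int v(z)\,\mathbf 1[y\in A_z]\,d\nu(z)=\sum_iw_i\int_0^{r_i(y)}v(i,s)\,ds .$$

For $v=\psi(p[\pi])$, this is the first variation of $\sum_iw_iR_i$ at $\pi$. Define

$$P(v)=\max_{\pi\in\mathcal P_D}\big\{\langle v,p[\pi]\rangle-\beta\,\mathrm{KL}[\pi\mid\pi_{\rm ref}]\big\}.$$

The maximum is attained by the *best response*

$$\pi_v=\pi_{\rm ref}\exp\big(\min\{(g_v-\lambda_v)/\beta,\ D\}\big),$$

where $\lambda_v$ is the normalizing constant. We measure the error of an approximate best response $\pi$ by

$$S_v[\pi]=P(v)-\langle v,p[\pi]\rangle+\beta\,\mathrm{KL}[\pi\mid\pi_{\rm ref}].$$

**Algorithm 1 (Tail averaging).** The inputs are $\beta,D,M,T$ and weights $\theta_t\in(0,1)$.

1. Set $q_0\equiv1$ and $v_0=\psi(q_0)$, and compute $\pi_0\simeq\pi_{v_0}$.
2. For $t=0,\dots,T-1$:
   - Draw $M$ independent responses from $\pi_t$. Let $\hat p_t(z)$ be the fraction lying in $A_z$.
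   - Set $q_{t+1}=(1-\theta_t)q_t+\theta_t\hat p_t$ and $v_{t+1}=\psi(q_{t+1})$.
   - Compute $\pi_{t+1}\simeq\pi_{v_{t+1}}$.
3. Return $\pi_T$, or the mixture $\bar\pi_T\propto\sum_{t<T}a_t\pi_t$ with $a_t=\theta_t\prod_{t<j<T}(1-\theta_j)$.

Under either sufficient condition on $D$ in Section 2, the clipping in $\pi_{v_t}$ is never active.

Each policy update is a subproblem of the same kind as in non-linear GRPO. Let $\tilde g_t=\min\{g_{v_t},\lambda_{v_t}+\beta D\}$ and $\eta>0$. Then $\pi_{v_{t+1}}$ maximizes

$$\mathbb E_\pi[\tilde r]-\beta\,\mathrm{KL}[\pi\mid\pi_{\rm ref}]-\eta^{-1}\mathrm{KL}[\pi\mid\pi_{v_t}]
\quad\text{for}\quad \tilde r=\tilde g_{t+1}+\frac{\tilde g_{t+1}-\tilde g_t}{\eta\beta}.$$

### 3.1 Comparison with Non-linear GRPO

Non-linear GRPO solves this proximal problem with $\tilde r$ equal to the first variation at the current policy. Large steps make it oscillate, and small steps make it slow.

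**Proposition 3.1.** *Let $N\ge2$ and $2/N\le\beta\le1/(40\log N)$. For every constant step size $\eta>0$, there is a BoN instance with $\min_y\pi_{\rm ref}(y)\ge N^{-4}$ on which exact non-linear GRPO, started at $\pi_{\rm ref}$, has suboptimality at least $1/3$ at every iteration $t\le N/24$.*

The proof is in Appendix C. For $\beta=1/(40\log N)$, Theorem 4.2 with $D=4\log N$ shows that the last iterate of Algorithm 1 reaches any fixed accuracy on all these instances in $O(\log^3N)$ steps.

## 4. Convergence Analysis

Throughout, $G=4(1+\beta D)$. We replace relative smoothness by the following condition.

**Assumption 4.1.** There are constants $B\ge1$ and $\Lambda>0$ such that every $\psi=\psi_i$ satisfies $\psi(0)\le B$ and

$$u'\big(\psi(u)-\psi(u')\big)\le(u'-u)\min\big\{B,\ \Lambda(G+\psi(u))\big\}\qquad(0\le u\le u'\le1).\tag{1}$$

The condition number is

$$\kappa=2+8G\Lambda/\beta=2+32\Lambda(1/\beta+D).$$

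Every BoN-type objective satisfies the assumption. For BoN and BoP, we may take $B=N$ and $\Lambda\le\max\{1,\log N\}$ (Section 4.3).

### 4.1 Convergence Guarantees with Exact Updates

A run is *exact* if $\pi_t=\pi_{v_t}$ and $\hat p_t=p[\pi_t]$ for all $t$.

**Theorem 4.2.** *An exact run with $\theta_t=1/\kappa$ satisfies, for all $T\ge1$,*

$$\operatorname{gap}[\bar\pi_T]\le\frac{2B}{e^{T/\kappa}-1},\qquad
\operatorname{gap}[\pi_T]\le2B\Big(1+\frac{12B}\beta\Big)e^{-T/\kappa}.$$

The proof is in Appendix D.1. One step shrinks $q_t$ by at most the factor $1-\theta_t$, so it raises $G+v_t$ by a relative amount $O(\Lambda\theta_t)$. Slopes can fall abruptly, but we show that such falls never increase the duality gap.

Near the optimum, the rate can be improved further.

**Theorem 4.3.** *Let $\epsilon\in(0,1/2)$. An exact run followed by the accelerated iteration of Appendix D.2 returns a policy $\pi_v$ with $\operatorname{gap}[\pi_v]\le\epsilon$. The number of best responses whose tails are evaluated is*

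$$O\Big(\kappa\log\Big(2+\frac{BL_f}\beta\Big)+\sqrt\kappa\,\log\frac{B+\beta}\epsilon\Big).$$

For BoN, the coefficient of $\log(1/\epsilon)$ is at most $O(1+\sqrt{N/\beta})$ without any coverage assumption, against $N/\sqrt\beta$ for standard acceleration. The first phase only has to reach total variation distance $\beta/(4L_f)$ from $\pi_*$, so any faster method may replace it.

Weighted sums also serve as a subroutine for the smooth minimum.

**Corollary 4.4.** *Suppose each $R_i$ is a BoN objective with at least two samples, or a BoP objective. Replace $\sum_iw_iR_i$ by $-\gamma^{-1}\log\sum_iw_ie^{-\gamma R_i}$, where $\gamma>0$. For $\epsilon\in(0,1/2)$, an $\epsilon$-optimal policy in $\mathcal P_D$ can be computed with $O((1+\gamma)\kappa\log(B/\epsilon)\log(1/\epsilon))$ exact steps.*

The proof is in Appendix D.3.

### 4.2 Convergence Guarantees with Inexact Updates

Now $\hat p_t$ is computed from $M$ samples. The policy $\pi_t\in\mathcal P_D$ may be any approximate best response chosen before those samples are drawn.

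**Theorem 4.5.**

*(a) Let $\theta_t=1/(t+2)$, and suppose $\mathbb E\,S_{v_t}[\pi_t]\le\delta$ for all $t$. For every $M\ge1$ and every $D\in[1,\infty]$,*

$$\mathbb E\operatorname{gap}[\bar\pi_T]\le\frac{B\,(10\log(T+1)+3)}T+2\delta .$$

*(b) Let $\theta_t=1/\kappa$, $T\ge\kappa$ and $M\ge800B\log(3MT)$. Suppose $S_{v_t}[\pi_t]\le\delta\le\beta/(200B)$ almost surely for all $t$. Then*

$$\mathbb E\operatorname{gap}[\bar\pi_T]\le6Be^{-T/\kappa}+468B\Big(\frac1M+\frac\delta\beta\Big)+4\delta .$$

*The same bound, multiplied by $1+12B/\beta$, holds for the last iterate $\pi_T$.*

The proof is in Appendix D.4. Part (a) has no sampling floor, even for $M=1$, and it does not depend on $\beta$, $D$ or $m$.

Takakura et al. measure optimization error by the span seminorm (half the range) of a first-order residual. Such a bound implies ours. Without clipping, a residual $\varrho$ means $\pi_t\propto\pi_{v_t}e^{\varrho/\beta}$, and Hoeffding's lemma gives $S_{v_t}[\pi_t]\le\|\varrho\|_{\rm sp}^2/(2\beta)$.

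### 4.3 Properties of BoN-type Objectives

**Lemma 4.6.** *Assumption 4.1 holds in the following cases.*

1. *For all BoN-type objectives, with $B=1+L_f$ and $\Lambda=L_f/G$.*
2. *For BoN and BoP objectives with budgets at most $N$, where $N\ge1$, with $B=N$ and $\Lambda=\max\{1,\log(N/G)\}$.*

The proof is in Appendix D.5. The first case gives $\kappa=2+8L_f/\beta$ for every $D$. So, up to constants, our condition number never exceeds that of Takakura et al. The second case gives $\kappa=O((1/\beta+D)\log N)$ for $N\ge2$. With $D=\max\{1,N/\beta\}$, which always captures the unconstrained optimum, it gives $\kappa=O(1+N/\beta)$.

## 5. Lower Bounds

Let $\mathcal Y$ be finite. A *tilting method* knows the rewards, the weights, $N$ and $\beta$, but it accesses $\pi_{\rm ref}$ only as follows. In each of $T$ rounds, it chooses any function $\varphi_t:\mathcal Y\to\mathbb R$, adaptively and possibly at random. It then receives $M$ samples from $\pi_t\propto\pi_{\rm ref}e^{\varphi_t}$. Finally it outputs a mixture of these $T$ policies.

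Sampled non-linear GRPO and unclipped Algorithm 1 are tilting methods when their subproblems are solved exactly.

**Theorem 5.1.**

*(a) Let $D\ge1$, $N\ge16(1+\beta)D^2$ and $1\le T\le D/(1000\log^2(MN))$. Every tilting method has expected suboptimality at least $1/8$ on some BoN instance with $\min_y\pi_{\rm ref}(y)\ge e^{-D}$.*

*(b) Let $T\ge N\ge2$ and $M\ge1$. For all sufficiently small $\beta$, depending on $N,M,T$, every tilting method has expected suboptimality at least $N/(20000\,T)$ on some BoN instance.*

The proof is in Appendix E. The number of rewards in the hard instances grows with $T$.

Suppose $D\ge1/\beta$, $N$ is as in (a), and $M$ is a large constant times $N\log N$. Then Theorem 4.5(b) reaches accuracy $1/10$ in $O(D\log^2N)$ rounds, while $\Omega(D/\log^2N)$ rounds are necessary. Part (b) matches Theorem 4.5(a) up to a factor $O(\log T)$.

## 6. Conclusion

For a given log coverage $D$, the iteration complexity of IAMA is polylogarithmic in the inference budget. With a different weight schedule, $\tilde O(N/\epsilon)$ samples suffice regardless of coverage. The analysis takes place in policy space and requires one running tail estimate per context. We have not evaluated the method on language models. The optimal iteration count when $\beta D\ll1$ remains open.

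## Appendix A. Notation

Write $\mu=\pi_{\rm ref}$, $p_t=p[\pi_t]$, $p_*=p[\pi_*]$ and $v_*=\psi(p_*)$. We often use $0\le u\psi(u)\le\omega(u)\le1$ and $\mathcal R_*\ge\mathcal R[\mu]\ge0$.

For $u,u'\in[0,1]$, put

$$\chi(u,u')=\frac{(u-u')^2}{\max\{u,u'\}},\qquad H(u,u')=(\sqrt u-\sqrt{u'})^2,$$

with $\chi(0,0)=0$. Then $H\le\chi\le4H$, the function $H$ is jointly convex, and $H(u,u'')\le2H(u,u')+2H(u',u'')$. The Hellinger–KL inequality gives $H(\pi(A),\pi'(A))\le\mathrm{KL}[\pi\mid\pi']$ for every event $A$.

The linearization error and the dual gap are

$$J_q(u)=\omega(q)+\psi(q)(u-q)-\omega(u)\ge0,$$

$$\Delta(q)=\int\big(\omega(q)-q\psi(q)\big)+P(\psi(q))-\mathcal R_* .$$

Expanding the definitions shows that, for $\pi\in\mathcal P_D$ and $v=\psi(q)$,

$$\operatorname{gap}[\pi]+\Delta(q)=\int J_q(p[\pi])+S_v[\pi].\tag{2}$$

For a run of Algorithm 1, set $k_0=0$ and $k_{t+1}=(1-\theta_t)k_t+\theta_t\beta\,\mathrm{KL}[\pi_t\mid\mu]$. Define

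$$V_t=\int\omega(q_t)-k_t,\qquad
\Phi_t=P(v_t)-\langle v_t,q_t\rangle+k_t=\Delta(q_t)+\mathcal R_*-V_t.\tag{3}$$

Let $\alpha=\prod_{t<T}(1-\theta_t)$, so that $\alpha+\sum_ta_t=1$ and $q_T=\alpha+\sum_ta_t\hat p_t$. Finally, put $\tilde q=\alpha+\sum_ta_tp_t$ and $\tilde V=\int\omega(\tilde q)-k_T$.

## Appendix B. Auxiliary Lemmas

**Lemma B.1 (Best responses).** *The policy $\pi_v$ attains $P(v)$. Moreover, $\lambda_v\le P(v)$, and $S_v[\pi]\ge\beta\,\mathrm{KL}[\pi\mid\pi_v]$ for all $\pi\in\mathcal P_D$. The optimum $\pi_*$ exists and equals $\pi_{v_*}$. It is the unconstrained optimum if $D\ge\max_i\psi_i(0)/\beta$.*

*Proof.* As a function of $\lambda$, the mass of $\mu\exp(\min\{(g_v-\lambda)/\beta,D\})$ decreases continuously from $e^D$ to $0$, strictly once it is below $e^D$. So $\lambda_v$ exists and is unique. For $\pi\in\mathcal P_D$,

$$\langle v,p[\pi]\rangle-\beta\,\mathrm{KL}[\pi\mid\mu]=\lambda_v-\beta\,\mathrm{KL}[\pi\mid\pi_v]+\mathbb E_\pi(g_v-\lambda_v-\beta D)_+ .$$

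The last term is nonnegative. It is largest at $\pi=\pi_v$, because $\pi_v=e^D\mu\ge\pi$ wherever its integrand is positive. This proves the claims about $\pi_v$.

The densities in $\mathcal P_D$ form a weakly compact convex subset of $L^2(\mu)$, on which $\mathcal R$ is strictly concave and norm-continuous. Hence $\pi_*$ exists and is unique. For $\pi\in\mathcal P_D$ and small $t>0$, convexity of KL gives

$$0\ge\mathcal R[\pi_*+t(\pi-\pi_*)]-\mathcal R_*\ge t\big(S_{v_*}[\pi_*]-S_{v_*}[\pi]\big)-O(t^2).$$

Taking $\pi=\pi_{v_*}$ shows that $S_{v_*}[\pi_*]=0$, so $\pi_*=\pi_{v_*}$.

If $D\ge\max_i\psi_i(0)/\beta$, then $0\le g_{v_*}\le\beta D$, so the unclipped Gibbs policy lies in $\mathcal P_D$. Then $\pi_*$ maximizes the linearized objective over all policies. By concavity of $\omega$, it also maximizes $\mathcal R$ over all policies. ∎

Taking $\pi=\pi_*$ in (2) now yields

$$\Delta(q)\ge\int J_q(p_*)+\beta\,\mathrm{KL}[\pi_*\mid\pi_{\psi(q)}]\ge0,\qquad\Delta(p_*)=0.\tag{4}$$

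**Lemma B.2 (Separable majorization).** *Let $v\ge0$ be bounded with $P(v)+\beta D\le G$, and put $b=\beta(G+v)/(2G)$. For every bounded $h$,*

$$P(v+h)-P(v)\le\int p[\pi_v]\,b\,(e^{h/b}-1).$$

*Proof.* Let

$$\zeta(u)=\max_{0\le\rho\le e^D}\{\rho u-\beta\rho\log\rho+\beta\rho\}
=\begin{cases}\beta e^{u/\beta},&u\le\beta D,\\ e^D(\beta+u-\beta D),&u>\beta D.\end{cases}$$

For all $v'$ and $\lambda$, we have $P(v')\le\lambda-\beta+\mathbb E_\mu\zeta(g_{v'}-\lambda)$, with equality at $\lambda=\lambda_{v'}$. With $u=g_v-\lambda_v$, it follows that

$$P(v+h)-P(v)\le\mathbb E_\mu[\zeta(u+g_h)-\zeta(u)].$$

The ratio $c=\zeta(u)/\zeta'(u)=\beta+(u-\beta D)_+$ is nondecreasing in $u$, so $\log\zeta$ is concave. Therefore

$$\zeta(u+g_h)-\zeta(u)\le\zeta'(u)\,c\,(e^{g_h/c}-1).$$

Since $\beta\le G$ and $\lambda_v+\beta D\le G$,

$$g_b\le\frac{\beta(G+g_v)}{2G}\le\beta+(g_v-G)_+\le c .$$

For fixed $y$, the measure $c^{-1}b\,\mathbf 1[y\in A_z]\,d\nu$ thus has mass at most one. Apply Jensen's inequality to $h/b$ under this measure, placing the missing mass at the value $0$. This gives

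$$c\,(e^{g_h/c}-1)\le\int\mathbf 1[y\in A_z]\,b\,(e^{h/b}-1).$$

Integrate against $\zeta'(u)\,d\mu=d\pi_v$ to finish. ∎

**Lemma B.3 (One coordinate).** *Let $p,\hat p,q\in[0,1]$ and $0<\theta\le1/\kappa$. Put $q'=(1-\theta)q+\theta\hat p$, $h=\psi(q')-\psi(q)$ and $b=\beta(G+\psi(q))/(2G)$. Then*

$$\Gamma:=pb\,(e^{h/b}-1)-hq'\le14B\theta\,\chi(p,\hat p).$$

*Proof.* We may assume $q'\ne q$. Write

$$x=h/b,\quad d=|\hat p-q'|,\quad\rho=|p-\hat p|,\quad\bar q=\max\{q,q'\},\quad\theta'=\frac\theta{1-\theta}.$$

Then $|q'-q|=\theta'd$ and $\theta'\le\min\{2\theta,\ \beta/(8G\Lambda)\}$.

If $q'<q$, then $q-q'\le\theta q$, so (1) gives $h\le\Lambda\theta(G+\psi(q'))\le(G+\psi(q'))/2$. Hence $G+\psi(q')\le2(G+\psi(q))$. In either order of $q$ and $q'$, (1) therefore gives

$$\bar q|h|\le B\theta'd,\qquad \bar q|x|\le\frac{2\Lambda\theta'd\,(G+\psi(q))}b\le\frac d2 .$$

*Case $q'>q$.* Here $x\le0$, $e^x\le1/(1+|x|)$ and $q'-p\le\rho-d$. So

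$$\Gamma\le\frac{|h|}{1+|x|}\,(q'-p+q'|x|)\le|h|\,(\rho-d/2)_+ .$$

We also have $\Gamma\le|h|q'\le B\theta'd$.

*Case $q'<q$.* Here $d\le\bar q$, so $0\le x\le1/2$ and $e^x-1\le x(1+x)$. Also $p-q'\le\rho-d$. So

$$\Gamma\le h\big((1+x)(p-q')+q'x\big)\le2h\,(\rho-d/2)_+ .$$

We also have $h\le B\theta'$.

Suppose $\Gamma>0$. In both cases $d<2\rho$, and

$$\bar q\,\Gamma\le2B\theta'd\,(\rho-d/2)\le B\theta'\rho^2,\qquad\Gamma\le2B\theta'\rho .$$

Since $\max\{p,\hat p\}\le\bar q+d+\rho\le\bar q+3\rho$, we obtain $\Gamma\max\{p,\hat p\}\le7B\theta'\rho^2\le14B\theta\rho^2$. ∎

**Lemma B.4 (From the dual gap to a policy).** *For all $q,u,u'\in[0,1]$,*

$$J_q(u')\le2J_q(u)+6B\,H(u,u').\tag{5}$$

*Consequently, for $v=\psi(q)$ and $\pi\in\mathcal P_D$,*

$$\operatorname{gap}[\pi]\le(1+12B/\beta)\big(\Delta(q)+S_v[\pi]\big).\tag{6}$$

*Proof.* Let $j(s)=J_q(s^2)$, so that $j'(s)=2s(\psi(q)-\psi(s^2))$. By (1), $u|\psi'(u)|\le B$ almost everywhere. Hence $j'$ is $6B$-Lipschitz.

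We have $j'(\sqrt q)=0$ and $j'(s)(s-\sqrt q)\ge0$, so the point $s-j'(s)/(6B)$ lies between $s$ and $\sqrt q$. Evaluating $j\ge0$ there gives $j'(s)^2\le12Bj(s)$. Thus $\sqrt j$ is $\sqrt{3B}$-Lipschitz, which implies (5).

Lemma B.1 and (4), applied with $p[\pi_v]$ as the intermediate point, give $H(p[\pi],p_*)\le2(S_v[\pi]+\Delta(q))/\beta$. Substitute (5) with $u=p_*$ and $u'=p[\pi]$ into (2), and use $\int J_q(p_*)\le\Delta(q)$. This proves (6). ∎

**Lemma B.5 (From averaged tails to the mixture).** *Every run satisfies*

$$(1-\alpha)\operatorname{gap}[\bar\pi_T]\le\mathcal R_*-\tilde V+2B\alpha.\tag{7}$$

*Moreover, $\mathbb E[\mathcal R_*-V_T]\ge-B\alpha$, and*

$$(1-\alpha)\,\mathbb E\operatorname{gap}[\bar\pi_T]\le2\,\mathbb E[\mathcal R_*-V_T]+6B\,\mathbb E\!\int H(q_T,\tilde q)+3B\alpha.\tag{8}$$

*Proof.* Let $\bar p=p[\bar\pi_T]$, so that $\tilde q=\alpha+(1-\alpha)\bar p$. Then

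$$\omega(\tilde q)\le\omega(\bar p)+B\alpha\le(1-\alpha)\omega(\bar p)+2B\alpha .$$

Convexity gives $k_T\ge(1-\alpha)\beta\,\mathrm{KL}[\bar\pi_T\mid\mu]$. Together with $\mathcal R_*\ge0$, these bounds prove (7).

Since $P(v_*)\ge0$,

$$W:=P(v_*)-\langle v_*,\tilde q\rangle+k_T=\alpha\big(P(v_*)-\langle v_*,1\rangle\big)+\sum_ta_tS_{v_*}[\pi_t]\ge-B\alpha .$$

The identity $\Delta(p_*)=0$ gives

$$\mathcal R_*-\tilde V=\int J_{p_*}(\tilde q)+W,\qquad
\mathcal R_*-V_T=\int J_{p_*}(q_T)+W+\langle v_*,\tilde q-q_T\rangle .$$

The last pairing has mean zero, because $v_*$ and the $a_t$ are deterministic. Hence $\mathbb E[\mathcal R_*-V_T]\ge-B\alpha$. By (5) and $W\le2W+B\alpha$,

$$\mathbb E[\mathcal R_*-\tilde V]\le2\,\mathbb E[\mathcal R_*-V_T]+6B\,\mathbb E\!\int H(q_T,\tilde q)+B\alpha .$$

Combining this with (7) proves (8). ∎

## Appendix C. Proof of Proposition 3.1

The range of $\beta$ forces $N>400$. Put $s=1/(\beta+1/\eta)$ and $\tau=s\beta\in(0,1)$. The iterates are $\pi_t\propto\mu e^{\varphi_t}$, where

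$$\varphi_0=0,\qquad\varphi_{t+1}=(1-\tau)\varphi_t+s\,g_{\psi(p[\pi_t])}.$$

In both instances below, $r_i(y)=\mathbf 1[y=i]$ and the weights are equal. Every policy has $\beta\,\mathrm{KL}[\pi\mid\mu]\le4\beta\log N\le0.1$.

**Case 1: $s<24\log N/N$.** Take $\mathcal Y=\{0,\dots,N\}$, $m=N$, and $\mu(i)=N^{-3}$ for $i\ge1$. The first variation lies in $[0,1]$, so $0\le\varphi_t\le st\le\log N$ for $t\le N/24$. Thus $\pi_t(i)\le N^{-2}$ for $i\ge1$, and $\mathcal R[\pi_t]\le1/N$. The uniform policy on $\{1,\dots,N\}$ has value at least $1-1/e-0.1$.

**Case 2: $s\ge24\log N/N$.** Take $\mathcal Y=\{1,2\}$, $m=2$ and $\mu(1)/\mu(2)=N^{-3}$. Write the log odds of response 1 as $o_t=-3\log N+x_t$. With $a=sN/2\ge12\log N$,

$$x_0=0,\qquad x_{t+1}=(1-\tau)x_t+a\,d_t,\qquad d_t=\pi_t(2)^{N-1}-\pi_t(1)^{N-1}.$$

Replacing $d_t$ by $(-1)^t$ gives the sequence

$$\bar x_t=a\,\frac{(1-\tau)^t-(-1)^t}{2-\tau}.$$

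It is nonpositive for even $t$ and at least $6\log N$ for odd $t$.

We claim that $(-1)^{t+1}o_t\ge3\log N-1$ for all $t$. This holds at $t=0$. If it holds up to time $t$, then $|d_j-(-1)^j|\le eN^{-2}$ for $j\le t$. Hence

$$|x_{t+1}-\bar x_{t+1}|\le\frac{aeN^{-2}}\tau=\frac e{2\beta N}\le1,$$

which proves the claim at time $t+1$.

So at every step one response has probability at most $eN^{-3}$, and $\mathcal R[\pi_t]\le1/2+eN^{-2}$. The uniform policy has value at least $0.9-2^{-N}$.

In both cases the suboptimality exceeds $1/3$. ∎

## Appendix D. Proofs for Section 4

### D.1 Proof of Theorem 4.2

For any run with $\theta_t=\theta=1/\kappa$, put $h_t=v_{t+1}-v_t$. Substituting the updates of $q_t$ and $k_t$ into (3) gives

$$\Phi_{t+1}=(1-\theta)\Phi_t+\theta\big(S_{v_t}[\pi_t]+\langle v_t,p_t-\hat p_t\rangle\big)+X_t,\tag{9}$$

where $X_t=P(v_t+h_t)-P(v_t)-\langle h_t,q_{t+1}\rangle$.

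Since $\langle v_t,q_t\rangle\le1$ and $k_t\ge0$, we have $P(v_t)+\beta D\le\Phi_t+G/4$. Lemmas B.2 and B.3 therefore show that

$$\Phi_t\le3G/4\quad\Longrightarrow\quad X_t\le14B\theta\int\chi(p[\pi_{v_t}],\hat p_t).\tag{10}$$

The initialization gives $\Phi_0=P(v_0)-\langle v_0,1\rangle\le0$. In an exact run, the middle term of (9) and the right side of (10) vanish. By induction, $\Phi_t\le0$ for all $t$.

In an exact run we also have $\tilde V=V_T$. So (3) and (7) give

$$(1-\alpha)\operatorname{gap}[\bar\pi_T]+\Delta(q_T)\le2B\alpha.\tag{11}$$

Both terms on the left are nonnegative, and $\alpha\le e^{-T/\kappa}$. The first bound follows at once, and the second follows from (6). ∎

### D.2 Proof of Theorem 4.3

**Localization.** Run $T_0=\lceil\kappa\log(2+16BL_f^2/\beta^3)\rceil$ exact steps. By (4), (11) and Pinsker's inequality,

$$\|p_{T_0}-p_*\|_\infty^2\le Be^{-T_0/\kappa}/\beta .$$

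Thus $\bar v=\psi(p_{T_0})$ satisfies $\|\bar v-v_*\|_\infty\le\beta/4$. Put $\bar p=p[\pi_{\bar v}]$.

If $\|v-\bar v\|_\infty\le\beta/4$, then $|g_v-g_{\bar v}|\le\beta/4$. Monotonicity of the total mass in $\lambda$ gives $|\lambda_v-\lambda_{\bar v}|\le\beta/4$. Hence $|\log(\pi_v/\pi_{\bar v})|\le1/2$, and

$$\bar p/2\le p[\pi_v]\le2\bar p .$$

In particular $p_*\ge\bar p/2$, so $v_*$ belongs to the convex set

$$Q=\{v:\ |v-\bar v|\le\beta/4,\ \ \psi(1)\le v\le\psi(\bar p/2)\}.$$

For $v\in Q$, define pointwise $q(v)=\max\{u\in[0,1]:\psi(u)=v\}$. Then $q(v)\ge\bar p/2$. Put

$$\Omega(v)=\int\max_{u\in[0,1]}\big(\omega(u)-uv\big),\qquad F(v)=P(v)+\Omega(v)-\mathcal R_*,\qquad\|h\|^2=\int\frac{\bar p\,h^2}{G+\bar v}.$$

Then $F(v)=\Delta(q(v))$ and $F(v_*)=0$.

**Conditioning on $Q$.** For $v\in Q$, the ratio $(G+v)/(G+\bar v)$ lies in $[1/2,2]$. Also $P(v)\le P(v_*)+\beta/2\le1+\beta/2$, so Lemma B.2 applies.

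If $v,v+h\in Q$, then $|h|\le\beta/2\le b$. Using $e^x-1\le x+x^2$ for $|x|\le1$, we get

$$0\le P(v+h)-P(v)-\langle p[\pi_v],h\rangle\le\frac{L_1}2\|h\|^2,\qquad L_1=\frac{16G}\beta .$$

The integrand of $\Omega$ has subgradient $-q(v)$. For $v,v'\in Q$, at any point where $v>v'$, condition (1) gives

$$q(v')-q(v)\ge\frac{q(v')(v-v')}{\Lambda(G+v)}\ge\frac{\bar p\,(v-v')}{4\Lambda(G+\bar v)}.$$

So $\Omega$ is $\sigma$-strongly convex on $Q$ in the seminorm $\|\cdot\|$, with $\sigma=1/(4\Lambda)$. Note that $L_1/\sigma\le8\kappa$.

**Accelerated iteration.** We use the standard accelerated proximal scheme (Tseng, 2008; Nesterov, 2013) and include its short analysis. Let $\tau=1/(4\sqrt\kappa)$ and $x_0=\xi_0=\min\{\bar v,\psi(\bar p/2)\}\in Q$. Iterate

$$\begin{aligned}
\tilde x_k&=(1-\tau)x_k+\tau\xi_k,\\
\xi_{k+1}&\in\arg\min_{v\in Q}\Big\{\ell_k(v)+\Omega(v)+\frac{L_1\tau}2\|v-\xi_k\|^2\Big\},\\
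x_{k+1}&=(1-\tau)x_k+\tau\xi_{k+1},
\end{aligned}$$

where $\ell_k(v)=P(\tilde x_k)+\langle p[\pi_{\tilde x_k}],v-\tilde x_k\rangle\le P(v)$. The minimization is a scalar problem at each $z$, and it requires only the tails of $\pi_{\tilde x_k}$.

Smoothness of $P$, followed by strong convexity of the subproblem, gives

$$\begin{aligned}
F(x_{k+1})&\le(1-\tau)F(x_k)+\tau\Big[\ell_k(\xi_{k+1})+\Omega(\xi_{k+1})-\mathcal R_*+\frac{L_1\tau}2\|\xi_{k+1}-\xi_k\|^2\Big]\\
&\le(1-\tau)F(x_k)+\frac{L_1\tau^2}2\|\xi_k-v_*\|^2-\frac{\tau(L_1\tau+\sigma)}2\|\xi_{k+1}-v_*\|^2 .
\end{aligned}$$

We have $L_1\tau^2\le\sigma/2\le(1-\tau)\sigma$. So the quantity

$$E_k=F(x_k)+\tfrac12\tau(L_1\tau+\sigma)\|\xi_k-v_*\|^2$$

satisfies $E_{k+1}\le(1-\tau)E_k$.

Both $P$ and $\Omega$ are 1-Lipschitz in the supremum norm, and $\|x_0-v_*\|_\infty\le\beta/2$. Hence $E_1\le F(x_0)+\frac{L_1}2\|x_0-v_*\|^2\le3\beta$. By (6),

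$$\operatorname{gap}[\pi_{x_k}]\le(3\beta+36B)(1-\tau)^{k-1},$$

which gives the stated count. ∎

### D.3 Proof of Corollary 4.4

Let $c_i[\pi]=1-R_i[\pi]\in[0,1]$ and $U(c)=\gamma^{-1}\log\sum_iw_ie^{\gamma c_i}$. We must minimize $\mathcal L[\pi]=U(c[\pi])+\beta\,\mathrm{KL}[\pi\mid\mu]$ over $\mathcal P_D$. Let $\pi^\star$ be a minimizer, and put $\tau=1/(1+8\gamma)$.

Given a current policy $\pi$, let $w'=\nabla U(c[\pi])$, which is a probability vector. Use Theorem 4.2 to compute an $(\epsilon/4)$-optimal policy $\pi'$ for the weights $w'$. Move to $\pi^+=(1-\tau)\pi+\tau\pi'$. Put $Y=c[\pi']-c[\pi^\star]$.

The functional $\sqrt{c_i}$ is convex, being the $L^2(ds)$ norm of the nonnegative convex function $(1-p)^{N_i/2}$ or $e^{-N_ip/2}$. Hence

$$c_i\Big[\frac{\pi'+\pi^\star}2\Big]\le\frac{c_i[\pi']+c_i[\pi^\star]}2-\frac{Y_i^2}{16}.$$

Comparing $\pi'$ with this midpoint gives

$$\sum_iw_i'\Big(Y_i+\frac{Y_i^2}8\Big)+\beta\,\mathrm{KL}[\pi'\mid\mu]-\beta\,\mathrm{KL}[\pi^\star\mid\mu]\le\frac\epsilon2 .$$

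The $c_i$ are convex, and $U$ is convex and nondecreasing. Using also $e^x\le1+x+x^2$ for $|x|\le1$, we get

$$\begin{aligned}
U(c[\pi^+])&\le\tau U(c[\pi^\star])+(1-\tau)\,U\Big(c[\pi]+\frac Y{8\gamma}\Big)\\
&\le\tau U(c[\pi^\star])+(1-\tau)U(c[\pi])+\tau\sum_iw'_i\Big(Y_i+\frac{Y_i^2}8\Big).
\end{aligned}$$

Adding the KL terms yields

$$\mathcal L[\pi^+]-\mathcal L[\pi^\star]\le(1-\tau)\big(\mathcal L[\pi]-\mathcal L[\pi^\star]\big)+\tau\epsilon/2 .$$

The initial policy $\mu$ has suboptimality at most 1, so $\lceil\tau^{-1}\log(2/\epsilon)\rceil$ outer steps suffice. Each uses $O(\kappa\log(B/\epsilon))$ exact steps. ∎

### D.4 Proof of Theorem 4.5

**Part (a).** We do not use Lemmas B.2 and B.3 here. The other lemmas involve only the constant $B$ and also hold for $D=\infty$.

By (1), $J_q(q')\le|\psi(q')-\psi(q)|\,|q'-q|\le B\chi(q,q')$. Therefore

$$V_{t+1}\ge(1-\theta_t)V_t+\theta_t\big(\mathcal R_*+\Delta(q_t)-S_{v_t}[\pi_t]+\langle v_t,\hat p_t-p_t\rangle\big)-B\int\chi(q_t,q_{t+1}).$$

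Take expectations, use $\Delta\ge0$, and multiply by $t+2$:

$$(t+2)\,\mathbb E[\mathcal R_*-V_{t+1}]\le(t+1)\,\mathbb E[\mathcal R_*-V_t]+\delta+B\,\mathbb E\!\int(t+2)\chi(q_t,q_{t+1}).$$

Let $n_t=(t+1)q_t=1+\sum_{j<t}\hat p_j$. Since $(\hat p_t-q_t)^2\le\hat p_t+q_t$, at every $z$ we have

$$\sum_{t<T}(t+2)\chi(q_t,q_{t+1})\le\sum_{t<T}\Big(\frac{\hat p_t}{n_{t+1}}+\frac1{t+2}\Big)\le2\log(T+1).$$

Also $V_0=\int\omega(1)\ge\mathcal R_*$. Summing over $t$ gives

$$(T+1)\,\mathbb E[\mathcal R_*-V_T]\le T\delta+2B\log(T+1).$$

Next, let $u_t=\sum_{j<t}(\hat p_j-p_j)$ and $\tilde n_t=1+\sum_{j<t}p_j$. The value $\tilde n_{t+1}\ge\tilde n_t$ is determined before batch $t$ is drawn, and $\hat p_t$ has conditional mean $p_t$ and conditional variance at most $p_t$. So

$$\mathbb E\frac{u_{t+1}^2}{\tilde n_{t+1}}\le\mathbb E\frac{u_t^2}{\tilde n_t}+\mathbb E\frac{p_t}{\tilde n_{t+1}}.$$

Summing, we obtain

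$$\mathbb E\,H(q_T,\tilde q)\le\mathbb E\frac{u_T^2}{(T+1)\tilde n_T}\le\frac{\log(T+1)}{T+1}.$$

Substituting both estimates into (8), with $\alpha=1/(T+1)$, proves (a).

**Part (b).** Let $Y_t=\int\chi(p_t,\hat p_t)$. Then $\mathbb EY_t\le1/M$.

The Bernoulli relative entropy is at least $\chi/2$. So, conditionally on the past and on $\pi_t$, the Chernoff bound gives $\Pr(\chi(p_t,\hat p_t)\ge s)\le2e^{-Ms/2}$ at each $z$. Hence $\mathbb Ee^{M\chi(p_t,\hat p_t)/4}\le3$, and Jensen's inequality gives $\mathbb Ee^{MY_t/4}\le3$. It follows that

$$\Pr\Big(\max_{t<T}BY_t>\frac1{200}\Big)\le3Te^{-M/(800B)}\le\frac1M.\tag{12}$$

Suppose $\Phi_t\le3G/4$. Lemma B.1 gives $H(p[\pi_{v_t}],p_t)\le\delta/\beta$. So (10) implies

$$X_t\le112B\theta\,(\delta/\beta+Y_t).\tag{13}$$

Also $\langle v_t,p_t\rangle\le P(v_t)+\beta D\le G$. By the Cauchy–Schwarz inequality and $v_t\le B$,

$$\langle v_t,p_t-\hat p_t\rangle\le\int v_t\sqrt{p_t\,\chi(p_t,\hat p_t)}\le\sqrt{BGY_t}\le G/4+BY_t .$$

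Suppose in addition that $BY_t\le1/200$. Using $\delta\le G/800$ and $G\ge4$, the recursion (9) gives

$$\Phi_{t+1}\le(1-\theta)\frac{3G}4+\theta\Big(\frac G4+\frac G{800}+\frac{225}{200}\Big)\le\frac{3G}4 .$$

By induction and (12), $\Pr(\Phi_t>3G/4)\le1/M$ for all $t\le T$.

On this exceptional event we use a crude bound. By (1), $(h_t)_+\le B\theta$ and $(-h_t)_+\,q_{t+1}\le B\theta$. Hence $X_t\le2B\theta$ always.

Take expectations in (9), using (13) outside the exceptional event. Since $\Phi_0\le0$, we obtain

$$\mathbb E\Phi_T\le\delta+114B(\delta/\beta+1/M).$$

By (3) and (4), $\mathcal R_*-V_T\le\Phi_T$. By joint convexity, $\mathbb E\int H(q_T,\tilde q)\le\sum_ta_t\mathbb EY_t\le1/M$. Since $T\ge\kappa$, we have $1-\alpha\ge1/2$. Now (8) gives the bound for $\bar\pi_T$.

Finally, (3) and Lemma B.5 give $\mathbb E\Delta(q_T)\le\mathbb E\Phi_T+B\alpha$. The bound for $\pi_T$ follows from (6). ∎

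### D.5 Proof of Lemma 4.6

In the first case, $\psi(1)\le\omega(1)\le1$, so $\psi(0)\le1+L_f$. The left side of (1) is at most $L_f(u'-u)$, which proves the claim.

In the second case, the constants are nondecreasing in $N$, so it suffices to treat a budget equal to $N$. The function $\psi$ is convex with $\psi(0)=N$. For $u<u'$, this gives

$$\frac{\psi(u)-\psi(u')}{u'-u}\le\frac{\psi(0)-\psi(u')}{u'}\le\frac N{u'},$$

so $B=N$ is valid.

For BoP, $u|\psi'|=\psi\log(N/\psi)$. For BoN with $N=1$, $\psi$ is constant. For BoN with $N\ge2$,

$$u|\psi'|=(N-1)u\,\psi+2\binom N2u^2(1-u)^{N-2}\le\psi\log(N/\psi)+2 .$$

Since $\psi\log(G/\psi)\le G/e$ and $2+G/e\le G$, all cases satisfy $u|\psi'|\le\Lambda(G+\psi)$. Integrating, and applying Bernoulli's inequality with $\Lambda\ge1$, we get

$$\frac{G+\psi(u')}{G+\psi(u)}\ge\Big(\frac u{u'}\Big)^\Lambda\ge1-\Lambda\,\frac{u'-u}{u'}.$$

This is the remaining half of (1). ∎

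## Appendix E. Proofs for Section 5

We first construct a reference policy under which each round uncovers only a few new responses.

**Lemma E.1.** *Let $\mathcal Y=\{0,\dots,K\}$ with $K\ge2$, let the rewards be fixed, and let $\ell\ge\log(8TMK)$. For every tilting method, there is a reference policy $\mu$ satisfying*

$$\log\frac1{\mu(0)}\le Ke^{-\ell},\qquad\log\frac1{\min_y\mu(y)}\le2\ell K\log(8K)+1,$$

*for which the following holds with probability at least $1/2$. There is a set $I\subseteq\{1,\dots,K\}$ with $|I|\le12T$ such that the output gives mass at most $e^{-\ell}$ to every response outside $I\cup\{0\}$.*

*Proof.* Let $Z_1,\dots,Z_K$ be independent geometric variables on $\{1,2,\dots\}$ with parameter $1/K$. Put $Z_0=0$ and $\mu(k)\propto e^{-\ell Z_k}$. We analyze a modified run that maintains a set $I$ of exposed indices, initially empty.

Given $\varphi_t$, define the level of an unexposed index $k\ge1$ as $\lfloor\varphi_t(k)/\ell\rfloor-Z_k$. Scan the integer levels downward, starting from $\max_k\lfloor\varphi_t(k)/\ell\rfloor$. At each level, expose all unexposed indices lying there. Stop one level after the first nonempty level, or when no unexposed index remains.

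Every index still unexposed lies at least two levels below a newly exposed index. It therefore has $\pi_t(k)\le e^{-\ell}$. In the modified run, the method receives samples from $\pi_t$ conditioned on $I\cup\{0\}$. This distribution depends only on exposed variables.

Conditionally on the history, the unexposed $Z_k$ are thus independent geometric variables, each known only to exceed some bound. At each scanned level, the value tested for $Z_k$ is either already excluded or the smallest value not yet excluded. By memorylessness, each index is exposed independently with probability $0$ or $1/K$.

The expected number exposed at a level, given that it is nonempty, is at most 2. The expected number at the next level is at most 1. So after $T$ rounds, $\mathbb E|I|\le3T$ and $\Pr(|I|>12T)\le1/4$.

The real and modified runs can be coupled to agree except with probability $TMKe^{-\ell}\le1/8$. Also $\Pr(\max_kZ_k>2K\log(8K))\le1/8$. By averaging, some fixed $Z$ with $\max_kZ_k\le2K\log(8K)$ gives the required event probability at least $1/2$. The normalizing constant of $\mu$ is at most $1+Ke^{-\ell}$, which gives the two stated bounds. ∎

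### E.1 Proof of Theorem 5.1(a)

Take $K=m=48T$, $r_i(y)=\mathbf 1[y=i]$, equal weights, and $\ell=4\log(MN)$. Then $K\le D\le N$, so Lemma E.1 applies. It gives

$$\log\frac1{\min_y\mu(y)}\le768\,T\log^2(MN)+1\le D,\qquad\log\frac1{\mu(0)}\le\frac1N .$$

On the event of the lemma, $|I|\le K/4$, so the output has value at most $1/4+Ne^{-\ell}\le1/4+N^{-3}$.

Compare it with the policy that puts mass $1/N$ on each of $1,\dots,K$ and the rest on $0$. Its reward is at least $1-1/e$, and its penalty is at most $\beta(KD+1)/N\le1/8$. Since $N\ge16$, the suboptimality is at least $1/4$ on an event of probability at least $1/2$. ∎

### E.2 Proof of Theorem 5.1(b)

Let $n=12T$ and $K=400n$. Let $A$ be a random subset of $\{1,\dots,K\}$ that contains each element independently with probability $1/N$. Use one reward $\mathbf 1_A$ for each subset, weighted by its probability. With $\phi(u)=(1-u)^N$, the reward term is $1-\mathbb E_A\phi(\pi(A))$.

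In Lemma E.1, take $\ell$ large enough that $Ke^{-\ell}\le1/(800n)$. Then take $\beta$ small enough that $\beta(2\ell K\log(8K)+1)\le N/(800n)$.

Under the uniform policy on $\{1,\dots,K\}$, the mass $\pi(A)$ has mean $1/N$ and variance at most $1/(NK)$. Since $\phi''\le N^2$, the optimal value is at least

$$1-\phi(1/N)-\frac{2N}{800n}.\tag{14}$$

On the event of Lemma E.1, enlarge $I$ to exactly $n$ elements. The output's mass outside $I\cup\{0\}$ contributes at most $N/(800n)$ to its reward. By symmetry, convexity and monotonicity of $\phi$, the uniform distribution is the best sub-probability measure on $I$. So the output has value at most

$$1-\mathbb E\,\phi\Big(\frac1N+\frac Yn\Big)+\frac N{800n},\qquad Y=\mathrm{Bin}(n,1/N)-\frac nN.\tag{15}$$

The variance $\varsigma$ of $Y$ satisfies $\varsigma\ge n/(2N)\ge1$, and $\mathbb EY^4\le3\varsigma^2+\varsigma\le4\varsigma^2$. Hölder's inequality gives $(\mathbb E|Y|)^2\ge\varsigma^3/\mathbb EY^4\ge\varsigma/4$. Since $Y$ is centered,

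$$\mathbb E(-Y)_+^2\ge\frac{(\mathbb E|Y|)^2}4\ge\frac n{32N}.$$

The function $\phi$ is convex, and $\phi''\ge N^2/e$ on $[0,1/N]$. Therefore

$$\mathbb E\,\phi\Big(\frac1N+\frac Yn\Big)-\phi\Big(\frac1N\Big)\ge\frac{N^2}{2en^2}\cdot\frac n{32N}\ge\frac N{200n}.$$

Subtracting (15) from (14), the suboptimality is at least $N/(800n)=N/(9600T)$ with probability at least $1/2$. Its expectation is thus at least $N/(20000\,T)$. ∎
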